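# Optimal Quota-share Retentions as the Profit Target Rises: Nestedness and Reversals for Independent Lines under Mean-CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent lines of business, de Finetti's mean-variance treaty never retains less of any line when the expected profit target is raised. This paper asks whether the same is true under the Conditional Value-at-Risk (CVaR). Known submodularity arguments give a positive answer for log-concave losses, and our main results go in the opposite direction. Any continuous loss with finite mean whose mean excess function increases somewhere causes a reversal at all sufficiently high confidence levels, once it is joined by a suitable exponential line and a suitable uniform line, with suitable loadings. A gamma or Weibull line therefore preserves monotonicity in every otherwise log-concave independent portfolio if and only if its shape parameter is at least one. Furthermore, consider any continuous retention path that meets the profit constraint, is linear until some line is fully retained, and keeps that line fully retained afterwards. For any confidence level, means and loadings, such a path is a uniform limit of optimal paths for independent lines. The linear programming and kernel-based empirical models reproduce these reversals in large stationary ergodic samples.

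**Keywords:** Quota-share reinsurance, Mean-CVaR, De Finetti's problem, Comparative statics, Log-concavity, Mean excess function

## 1. Introduction

An insurer that buys quota-share reinsurance gives up expected profit in return for lower risk. The choice of shares for several lines goes back to de Finetti (1940), who minimized the retained variance for a given expected profit. For independent lines, his solution retains the fraction $\min\{1,\kappa\eta_i/\mathrm{Var}(X_i)\}$ of the loss $X_i$. Here $\eta_i$ is the expected cost of ceding the whole line, and $\kappa$ increases with the profit target. See Lampaert and Walhin (2005) for an application and Pressacco and Serafini (2007) for correlated lines. Sun, Weng and Zhang (2017) replace the variance by CVaR and develop two consistent nonparametric versions of the resulting model.

De Finetti's treaties are *nested*: a more cautious insurer buys at least as much cover on every line. An insurer that lowers its target can thus reach the new optimum without cancelling existing cover. Sun et al. (2017) report optimal CVaR values at several targets, for exponential and for Pareto marginals, but do not examine how the treaty moves with the target. This suggests the question studied here: *for independent lines, are the mean-CVaR treaties nested, and if not, which paths can they follow?*

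The closest earlier work we know concerns inventory pooling, where the cost of a pool is a multiple of the CVaR of its centered demand. Chen et al. (2019) prove that this cost is submodular in the set of participants when demands are independent, continuous and log-concave. Özen et al. (2011) give examples in which submodularity fails, and Blier-Wong and Lauzier (2026) study related monotonicity under entry into risk-sharing pools. The passage from submodularity to monotone solutions is classical (Topkis, 1978; Quah, 2007). Proposition 3.1 below, on log-concave lines, applies these ideas and serves as our benchmark. Since submodularity is only a sufficient condition, this literature does not settle what happens for other lines.

Our contributions are as follows. First, a continuous line can preserve nestedness in all otherwise log-concave independent portfolios only if its mean excess function is nonincreasing. This decides the question for the standard loss families and leads to an exact characterization of log-concavity. Second, at high confidence levels and for suitable scales and loadings, reversals already occur with two exponential lines and one Pareto line, and with three Pareto lines. Third, independence alone does not restrict the other $p-1$ retentions while the first fully retained line stays so: every continuous path consistent with the profit constraint is approximately optimal. This result is in the spirit of the theorems of Debreu (1974) on excess demand and Hart (1975) on portfolio choice. Here, however, the risk measure, the means and the prices are fixed, and only independent marginal distributions may be chosen. Fourth, both nonparametric models inherit the reversals in large stationary ergodic samples.

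Section 2 sets up the model, and Section 3 treats log-concave lines. Reversals are established in Section 4 and arbitrary paths in Section 5. Section 6 deals with the nonparametric models, Section 7 gives a numerical example, and Section 8 concludes. Appendix A contains technical lemmas, and Appendix B proves the lemmas of the main text.

## 2. Multiple Quota-share Reinsurance and Retention Paths

We use the model of Sun et al. (2017). Let $X=(X_1,\dots,X_p)$ be nonnegative losses with means $\mu_i\in(0,\infty)$, insurance loadings $\beta_i$ and reinsurance loadings $\theta_i>0$. Put
$$\eta_i=\theta_i\mu_i,\qquad H=\sum_i\eta_i,\qquad W=\sum_i\beta_i\mu_i.$$
Ceding the shares $c\in[0,1]^p$ leaves the exposure
$$L(c)=\sum_i\big[(1-c_i)X_i+(1+\theta_i)c_i\mu_i-(1+\beta_i)\mu_i\big].$$
The insurer minimizes $\mathrm{CVaR}_\alpha(L(c))$, where $\alpha\in(0,1)$, subject to the expected profit constraint $W-\eta\cdot c=P$.

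Define the retentions $r_i=1-c_i$ and the shifted target $K=P-W+H$, and let
$$\mathrm{Dev}(Z)=\mathrm{CVaR}_\alpha(Z)-\mathbb EZ,\qquad D(r)=\mathrm{Dev}(r\cdot X).$$
On the feasible set, $\mathrm{CVaR}_\alpha(L(c))=D(r)-P$. The model is therefore equivalent to
$$V(K)=\min\{D(r): r\in[0,1]^p,\ \eta\cdot r=K\},\qquad 0\le K\le H. \tag{2.1}$$
The $\beta_i$ only translate the target, so "loadings" will mean the $\theta_i$. With $\eta$ regarded as a given positive vector, (2.1) makes sense for any integrable random vector.

By Rockafellar and Uryasev (2002),
$$\mathrm{CVaR}_\alpha(Z)=\min_{q}\Big\{q+\frac{\mathbb E(Z-q)^+}{1-\alpha}\Big\}, \tag{2.2}$$
and the minimizers are the $\alpha$-quantiles of $Z$. The functional Dev is subadditive, positively homogeneous, unchanged by adding constants, and Lipschitz on $L^1$. In particular, $D$ and $V$ are convex. We write $r(K)$ for the solution of (2.1) when it is unique, and $\|\cdot\|$ for the maximum norm.

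**Definition 2.1.** The treaties are *nested* if the solution is unique for every $K$ and each $r_i(K)$ is nondecreasing in $K$. There is a *reversal* if the solutions at two targets $K_1<K_2$ are unique and $r_i(K_2)<r_i(K_1)$ for some $i$.

**Lemma 2.1.** *Suppose the lines are independent, and each has a density that is positive on an open interval and zero elsewhere. Then $D(r+\tilde r)<D(r)+D(\tilde r)$ for nonzero, nonproportional $r,\tilde r\in[0,\infty)^p$. In particular, (2.1) has a unique solution for every $K$.*

**Lemma 2.2.** *Suppose (2.1) has a unique solution for every $K$. Then the path $\gamma(K)=r(K)$ has the following properties.*

- **(P1)** *$\gamma:[0,H]\to[0,1]^p$ is continuous, and $\eta\cdot\gamma(K)=K$.*
- **(P2)** *$\gamma(K)=(K/K_0)\gamma(K_0)$ for $K\le K_0$, where $K_0=\min\{K:\|\gamma(K)\|=1\}$.*

*If in addition $p=2$, the treaties are nested.*

**Proof.** See Appendix B for both lemmas. □

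**Remark 2.1.** For independent nondegenerate lines, $V(0)=0$ and $V(K)\ge bK$ for some $b>0$. Multiplying all loadings by a common factor $\lambda<b$ only relabels the targets along the path, and it makes the optimal CVaR strictly increasing in $P$. Every reversal below can therefore be arranged to occur between efficient treaties.

## 3. Nestedness for Log-concave Lines

**Proposition 3.1.** *If the lines are independent and have log-concave densities, the treaties are nested for every $\alpha$ and all loadings.*

**Proof.** Let $B$ be an independent centered normal variable, and put $d(r)=\mathrm{Dev}(r\cdot X+B)$ for $r\in(0,\infty)^p$. By Lemma A.2, $\partial_i\partial_jd$ is a positive multiple of $\mathrm{Cov}(X_i,X_j\mid r\cdot X+B=q)$ at the $\alpha$-quantile $q$. For $i\ne j$, this covariance is nonpositive for almost every $q$ by Lemma A.3(a), and hence for every $q$ by continuity. So $d$ is submodular. Letting the variance of $B$ tend to zero gives
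$$D(r\wedge\tilde r)+D(r\vee\tilde r)\le D(r)+D(\tilde r),$$
which extends by continuity to $[0,\infty)^p$.

Solutions are unique by Lemma 2.1. Let $r=r(K_1)$ and $\tilde r=r(K_2)$ with $K_1<K_2$, and suppose that $\delta=\eta\cdot(r-r\wedge\tilde r)>0$. The last display yields
$$V(K_1-\delta)+V(K_2+\delta)\le V(K_1)+V(K_2).$$
The convex function $V$ is therefore affine on $[K_1-\delta,K_2+\delta]$, and so
$$D(r+\tilde r)\ge2V\big((K_1+K_2)/2\big)=D(r)+D(\tilde r).$$
Lemma 2.1 gives $r=(K_1/K_2)\tilde r\le\tilde r$, which contradicts $\delta>0$. □

## 4. Reversals Caused by a Single Line

In this section $p=3$, and the third line is fully retained. The following lemma converts first-order conditions into solutions of (2.1).

**Lemma 4.1.** *Let $Y_1,Y_2,X_3$ be nonnegative with finite positive means, and let $d(x)=\mathrm{Dev}(x_1Y_1+x_2Y_2+X_3)$. Suppose $d$ is $C^2$ with positive definite Hessian near $x^{(1)},x^{(2)}\in(0,\infty)^2$. Suppose also that both gradients $\nabla d(x^{(k)})$ are positive multiples of some $v\in(0,\infty)^2$, and that $v\cdot x^{(1)}<v\cdot x^{(2)}$. Put $z_i=\max_kx_i^{(k)}$. Then, for the portfolio $(z_1Y_1,z_2Y_2,X_3)$, there are loadings and targets $K_1<K_2$ with unique solutions*
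$$r(K_k)=\big(x_1^{(k)}/z_1,\ x_2^{(k)}/z_2,\ 1\big),\qquad k=1,2.$$

**Proof.** See Appendix B. □

### 4.1. The Mean Excess Condition

Let $X_3\ge0$ have a finite mean and a continuous survival function $\bar F$. Define
$$\Pi(t)=\int_t^\infty\bar F(x)\,dx,\qquad e(t)=\frac{\Pi(t)}{\bar F(t)}=\mathbb E[X_3-t\mid X_3>t],$$
where $e$ is defined when $\bar F(t)>0$. For $\ell>0$ with $\bar F(t)>\bar F(t+\ell)$, put
$$A(t,\ell)=\frac1\ell\int_t^{t+\ell}\bar F(x)\,dx,\qquad 
G(t,\ell)=\frac{\int_t^{t+\ell}\big(\frac12-\frac{x-t}{\ell}\big)\bar F(x)\,dx}{\bar F(t)-\bar F(t+\ell)}. \tag{4.1}$$
We have $G>0$, because $\bar F$ is nonincreasing and nonconstant on $[t,t+\ell]$. When the insurer retains $X_3$ and a uniform loss on $[0,\ell]$, its optimal retention of a further small line is, to first order, proportional to $G$. This gives the following criterion.

**Lemma 4.2.** *Suppose that $A(t_1,\ell_1)=A(t_2,\ell_2)=1-\alpha$, that $\ell_1<\ell_2$, and that $G(t_2,\ell_2)/G(t_1,\ell_1)<\rho<1$. Let $X_2$ be uniform on $[0,\ell_2]$. Then there are an exponential loss $X_1$, loadings and targets $K_1<K_2$ such that, for independent lines, the solutions are unique and*
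$$r(K_1)=(1,\ \ell_1/\ell_2,\ 1),\qquad r(K_2)=(\rho_0,\ 1,\ 1)\quad\text{with }\rho_0<\rho.$$

**Proof.** See Appendix B. □

**Proposition 4.1.** *Let $X_3\ge0$ have a continuous distribution function and a finite mean. Suppose $e(t_2)/e(t_1)<\rho<1$ for some $t_2<t_1$. For every $\alpha$ sufficiently close to 1, there are an exponential loss $X_1$, a uniform loss $X_2$ and loadings for which the independent portfolio $(X_1,X_2,X_3)$ has a reversal with*
$$r_1(K_1)=1,\qquad r_1(K_2)<\rho.$$

**Proof.** The function $\ell\mapsto\ell^{-1}\int_{t_k}^{t_k+\ell}\bar F$ is continuous and positive, and it decreases from $\bar F(t_k)$ to $0$. For $\alpha$ near 1 we can therefore solve $A(t_k,\ell_k)=1-\alpha$. As $\alpha\to1$, we have $\ell_k\to\infty$ and $(1-\alpha)\ell_k\to\Pi(t_k)$. Since $\Pi(t_1)<\Pi(t_2)$, eventually $\ell_1<\ell_2$. Dominated convergence in (4.1) gives $G(t_k,\ell_k)\to e(t_k)/2$. Lemma 4.2 now applies. □

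**Remark 4.1.** If $e\le M$ on $[0,\infty)$, then $(\log\Pi)'=-1/e$ gives $\Pi(t)\le\mu_3\exp(-t/M)$. So $e$ is unbounded whenever $X_3$ has no finite exponential moment, and $\rho$ can then be arbitrarily small. Every such line can thus make it optimal to go from retaining all of an exponential line to ceding almost all of it as the profit target rises.

Call a continuous distribution on $[0,\infty)$ with finite mean *compatible* if it has the following property. For every $\alpha$ and all loadings, the treaties are nested in every independent portfolio in which one line has this distribution and the others have log-concave densities.

**Corollary 4.1.** *Let $F$ be a continuous distribution on $[0,\infty)$ with finite mean.*

*(a) If $F$ has a log-concave density, it is compatible. If $F$ is compatible, its mean excess function is nonincreasing.*

*(b) The Esscher transforms $F_\lambda(dx)\propto\exp(-\lambda x)F(dx)$, $\lambda>0$, are all compatible if and only if $F$ has a log-concave density.*

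*(c) A gamma or Weibull distribution is compatible if and only if its shape parameter is at least 1. No lognormal, inverse Gaussian or finite-mean Pareto distribution is compatible.*

**Proof.** Part (a) combines Propositions 3.1 and 4.1.

(b) Esscher transforms preserve log-concavity, which gives one direction. Conversely, suppose every $F_\lambda$ is compatible. By (a), its stop-loss transform $\Pi_\lambda$ is log-concave, since $(\log\Pi_\lambda)'=-1/e_\lambda$. Hence
$$t\mapsto\int\lambda^2(x-t)^+\exp\{-\lambda(x-t)\}\,F(dx)$$
is log-concave, being a multiple of $\exp(\lambda t)\Pi_\lambda(t)$. This function is the density of $Z-\Gamma_\lambda$, where $Z\sim F$ and $\Gamma_\lambda$ is an independent gamma variable with shape 2 and rate $\lambda$. Let $\lambda\to\infty$ and apply Lemma A.3(b).

(c) Gamma and Weibull densities with shape at least 1 are log-concave. Each of the other densities $f$ listed is strictly log-convex on some half-line $(t_0,\infty)$. For $t_0<t_2<t_1$, the ratio $f(t_1+u)/f(t_2+u)$ is then strictly increasing in $u>0$, so $e(t_1)>e(t_2)$. □

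### 4.2. Exponential and Pareto Lines

The uniform line is not essential. The two marginal families used by Sun et al. (2017) already produce reversals. A Pareto loss with index $\nu$ and scale $z$ has survival function $(1+x/z)^{-\nu}$, $x\ge0$.

**Proposition 4.2.** *Let $\nu>1$, and let $\alpha$ be sufficiently close to 1. For suitable scales and loadings, an independent portfolio of two exponential lines and one Pareto line of index $\nu$ has a reversal. So does an independent portfolio of three Pareto lines with indices $n,n,\nu$, for all sufficiently large $n$.*

**Proof.** Let $E_1,E_2$ be independent standard exponentials, and put $x^\circ=(3/4,1)$ and $S=\frac34E_1+E_2$. For large $q$, set $\varepsilon=\sqrt q\,e^{-q}$. Let $X_3$ be an independent Pareto loss with index $\nu$ and scale $z$ determined by $\nu z^\nu=\varepsilon q^{\nu+1}$. Its density is
$$f(b)=\varepsilon\Big(\frac{q}{b+z}\Big)^{\nu+1},\qquad b>0,$$
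and $z\to0$ as $q\to\infty$. Put $\alpha=\mathbb P(S+X_3\le q)$. This is continuous in $q$, less than 1, and tends to 1, so it takes every value sufficiently close to 1.

Let $\phi$ be one of the monomials $1,E_1,E_1^2,E_2,E_1E_2$. Then
$$m[\phi]:=\mathbb E[\phi\, f(q-S)]=\int_0^qk_\phi(q-b)f(b)\,db,\qquad 
k_\phi(y)=e^{-y}\int_0^{4y/3}\phi\big(u,y-\tfrac34u\big)e^{-u/4}du.$$
We have $\int_0^\infty k_\phi=\mathbb E\phi$. As $y\to\infty$, the five functions $e^yk_\phi(y)$ are asymptotic to $4$, $16$, $128$, $4y$ and $16y$, respectively. Split the integral over $b$ into three ranges.

- On $[0,1]$, $k_\phi(q-b)/k_\phi(q)\to e^b$ uniformly, while $X_3\to0$ in probability. The contribution is $k_\phi(q)(1+o(1))$.
- On $(1,q/2)$, the contribution is at most $\varepsilon q^{\nu+1}\int_{q/2}^\infty k_\phi=o(\varepsilon)$.
- On $[q/2,q]$, put $y=q-b$. The ratio $f(q-y)/\varepsilon$ is at most $2^{\nu+1}$ and tends to 1 for each $y$. The contribution is $\varepsilon(\mathbb E\phi+o(1))$.

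Consequently,
$$m[1]\sim m[E_1]\sim\varepsilon,\quad m[E_1^2]\sim2\varepsilon,\quad m[E_2]\sim4\sqrt q\,\varepsilon,\quad m[E_1E_2]\sim16\sqrt q\,\varepsilon.$$

Let $d(x)=\mathrm{Dev}(x_1E_1+x_2E_2+X_3)$, and let subscripts denote partial derivatives at $x^\circ$. Lemma A.2 and integration by parts give
$$(1-\alpha)d_i=\mathbb E[(E_i-1)\bar F(q-S)]=x_i^\circ\,m[E_i]>0,$$
$$(1-\alpha)d_{ij}=m[E_iE_j]-m[E_i]m[E_j]/m[1].$$
The Hessian is a positive multiple of the covariance matrix of a planar density, so it is positive definite. Moreover,
$$(1-\alpha)^2(d_{11}d_2-d_{12}d_1)\sim\big(1\cdot4-12\cdot\tfrac34\big)\sqrt q\,\varepsilon^2<0. \tag{4.2}$$

Fix a large $q$ and put $v=\nabla d(x^\circ)$. For $\kappa$ near 1, the equation $\nabla d(x(\kappa))=\kappa v$ has a $C^1$ solution with $x(1)=x^\circ$ and $\dot x(1)=(\nabla^2d)^{-1}v$. Positive definiteness gives $v\cdot\dot x(1)>0$, and (4.2) gives $\dot x_2(1)<0$. Apply Lemma 4.1 to $x(1)$ and $x(\kappa)$, with $\kappa$ slightly above 1, to obtain a reversal on line 2.

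Finally, $n(e^{E_i/n}-1)$ is Pareto with index $n$ and converges to $E_i$ in $L^1$. Make this substitution and keep $\eta$ fixed. Solutions are unique by Lemma 2.1, and the reversal persists for large $n$ by Lemma A.1. □

## 5. Arbitrary Retention Paths for Independent Lines

Properties (P1) and (P2) hold under any dependence structure, provided solutions are unique. We now show that, up to uniform approximation, they are also sufficient within the following class of paths, even for independent lines.

- **(P3)** One of the lines fully retained at $K_0$, say line $p$, remains so: $\gamma_p(K)=1$ for $K\ge K_0$.

Put $n=p-1$. Write points of the simplex $\Delta=\{w\in[0,\infty)^p:\eta\cdot w=1\}$ as $w=(x,s)$, with $x\in\mathbb R^n$. The key lemma shows that independent risks can enforce a list of linear inequalities in a prescribed order of priority.

**Lemma 5.1.** *Let $g_j(w)=a_j\cdot x-b_js$ for $j=1,\dots,J$, where $a_j\in(0,\infty)^n$ and $b_j\ge0$. Let $h,M>0$. There are independent, finitely valued $Z_1,\dots,Z_p$ and a function $Q\ge0$ on $\Delta$ with the following properties.*

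*(a) $\mathrm{Dev}(w\cdot Z)=C_0+C_1\,(s+Q(w))$ on $\Delta$, for constants $C_0$ and $C_1>0$.*

*(b) $Q(y)\le h$ if $g_l(y)\le0$ for all $l$.*

*(c) $Q(w)>Q(y)+M$ if, for some $j$, we have $g_j(w)\ge h$ and $g_l(y)\le0$ for all $l\ge j$.*

**Proof.** See Appendix B. □

**Proposition 5.1.** *Fix $p\ge3$, $\alpha\in(0,1)$, and positive means $\mu_i$ and loadings $\theta_i$. Let $\gamma$ satisfy (P1)–(P3), and let $\varepsilon>0$. There are independent, bounded, positive losses $X_i$, with densities and with means $\mu_i$, such that (2.1) has a unique solution for every $K$ and*
$$\|r(K)-\gamma(K)\|<\varepsilon\qquad\text{for all }K\in[0,H].$$

**Proof.** *Step 1: normalization.* For $s\in[1/H,1/K_0]$, put $\omega(s)=s\gamma(1/s)$. By (P1) and (P3),
$$\omega(s)=(\xi(s),s)\in\Delta,\qquad 0\le\xi_i(s)\le s. \tag{5.1}$$
By (P2), $\gamma(K)=K\omega(\sigma(K))$, where $\sigma(K)=1/\max(K,K_0)$.

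Piecewise linear interpolation preserves (5.1). Replace $\xi$ by an interpolant fine enough that $\|K\omega(\sigma(K))-\gamma(K)\|<\varepsilon/2$ for all $K$. Choose $\tau\in(0,1)$ so small that $\tau\xi$ is 1-Lipschitz and $(1-\tau)\eta_l/H>\tau$ for all $l$. Then choose $h>0$ with $4Hh/\tau<\varepsilon/2$, and a grid $1/K_0=s_1>\dots>s_N=1/H$ of mesh at most $h$.

*Step 2: the inequalities.* For $m\le N$, $i\le n$ and each sign, define the linear form
$$g_{m,i,\pm}(w)=\pm\tau\big(x_i-\xi_i(s_m)\,\eta\cdot w\big)+s_m\,\eta\cdot w-s.$$
Its coefficient on $x_l$ is at least $(1-\tau)\eta_l/H-\tau>0$. The form vanishes at $\omega(s_m)$, so its coefficient on $s$ is nonpositive. On $\Delta$,
$$\bar g_m(w):=\max_{i,\pm}g_{m,i,\pm}(w)=\tau\|x-\xi(s_m)\|+s_m-s.$$
List these forms in order of increasing $m$, and take $Z$ and $Q$ from Lemma 5.1 with $M=1/K_0$.

*Step 3: location of the solutions.* The case $K=0$ is trivial. Fix $K>0$, and put $\sigma=\sigma(K)$ and $y=\omega(\sigma)$. Let $Kw$, with $w=(x,s)$, be any solution of (2.1) for the vector $Z$. The point $Ky$ is feasible by (5.1), so Lemma 5.1(a) gives
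$$s+Q(w)\le\sigma+Q(y). \tag{5.2}$$

Let $m$ be the least index with $s_m\le\sigma$. Then $\sigma-s_m\le h$, and the Lipschitz bound gives $\bar g_l(y)\le0$ for all $l\ge m$. By (5.2), $Q(w)\le Q(y)+M$. Lemma 5.1(c) therefore forces $\bar g_m(w)<h$, that is,
$$\tau\|x-\xi(s_m)\|<s-s_m+h. \tag{5.3}$$

We also have $s\le\sigma+h$. For $K\ge K_0$, this follows from the constraint $Ks\le1$. For $K<K_0$, we have $m=1$, and it follows from (5.2) and Lemma 5.1(b).

Combining this bound with (5.3) gives $|s-\sigma|\le2h$ and $\|x-\xi(s_m)\|\le3h/\tau$. Hence $\|w-y\|\le4h/\tau$. Every solution for $Z$ at any target $K$ is thus at distance less than $\varepsilon$ from $\gamma(K)$.

*Step 4: densities and means.* Fix a bounded open interval $I$ containing all points within distance 1 of the values of the $Z_i$. Construct $Z_i^{(k)}$, independently for each $i$, as follows. With probability $1-1/k$, add to $Z_i$ a uniform variable on $(-1/k,1/k)$. Otherwise, replace $Z_i$ by a uniform variable on $I$. Then $Z^{(k)}\to Z$ in $L^1$, and the solutions for $Z^{(k)}$ are unique by Lemma 2.1.

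For large $k$, these solutions are at distance less than $\varepsilon$ from $\gamma$ at every target. Otherwise compactness, the continuity of $\gamma$ and Lemma A.1 would contradict Step 3. Finally, put
$$X_i=\mu_i+\lambda\big(Z_i^{(k)}-\mathbb EZ_i^{(k)}\big),$$
with $\lambda>0$ small enough that all $X_i$ are positive. This multiplies $D$ by $\lambda$ and leaves the solutions unchanged. □

**Remark 5.1.** Let $\varphi:[0,1]\to[0,1]^{p-2}$ be any Lipschitz curve from $(0,\dots,0)$ to $(1,\dots,1)$. If $\eta_{p-1}$ is large enough, profit increases strictly along $u\mapsto(\varphi(u),u,1)$. Precede this curve by the segment from $0$ to $(0,\dots,0,1)$ and parametrize by $K$. The result satisfies (P1)–(P3). In particular, with three independent lines, one optimal retention can swing between nearly 0 and nearly 1 any prescribed number of times.

**Remark 5.2.** Proposition 5.1 concerns the location of the optimum. In the construction, the objective varies little over each feasible set, and we do not claim that a nested treaty would be much riskier.

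## 6. Consequences for the Nonparametric Models

Given $T$ observations of $X$, the linear programming model of Sun et al. (2017) replaces all expectations, including those in the profit constraint, by sample averages. Their kernel-based model also replaces $(y-q)^+$ in (2.2) by $\int(y-h_Tu-q)^+\psi(u)\,du$, where $\psi$ is a kernel with integral 1 and $h_T$ is a bandwidth. Both models minimize over $q\ge0$.

**Proposition 6.1.** *Suppose the sample is stationary and ergodic, $\int|u\psi(u)|\,du<\infty$, and $h_T\to0$. Let $\mathcal K\subset(0,H)$ be a compact set on which the solution of (2.1) is unique. Almost surely, for large $T$, both models are feasible at all targets $P=K+W-H$ with $K\in\mathcal K$, and any choice of their optimal retentions converges to $r(K)$ uniformly on $\mathcal K$. In particular, every reversal of the theoretical model almost surely appears in both models for all large $T$.*

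**Proof.** Empirical quantiles of the retained loss are nonnegative, so the restriction $q\ge0$ does not affect the linear programming model. That model is therefore (2.1) for the empirical distribution, with $\eta$ and $K=P-W+H$ replaced by their sample versions.

By the ergodic theorem, the empirical distribution converges almost surely, both weakly and in first moment, and hence in the Wasserstein-1 distance. Since Dev is Lipschitz on $L^1$, the empirical objective converges to $D$ uniformly on the cube. The sample versions of $\eta$, $W$ and $H$ converge too, which gives feasibility. Smoothing changes the objective by at most $h_T\int|u\psi(u)|\,du/(1-\alpha)$, uniformly in $(r,q)$.

Lemma A.1 thus applies to both models along any convergent sequence of targets in $\mathcal K$. It also shows that $r$ is continuous on $\mathcal K$. Uniform convergence follows by compactness. A reversal necessarily has $0<K_1<K_2<H$, so the last claim follows with $\mathcal K=\{K_1,K_2\}$. □

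## 7. Numerical Example

The confidence level in Proposition 4.1 need not be extreme. Take $\bar F(x)=(1+x)^{-3}$, which has the Pareto index used by Sun et al. (2017). For $t\ge0$, put $y=1+t$, $a=y/(y+\ell)$ and $u=a(1+a)$. Direct integration in (4.1) gives
$$A=\frac{u}{2y^3},\qquad G=\frac{y(1-a)}{4(1+u)},\qquad \ell=\frac{y(1-a)}a.$$
We compare two solutions of $A=1-\alpha$. The first has $a=1/6$. The second has $t=0$, so that $u=2(1-\alpha)$. Lemma 4.2 applies to each row of Table 1.

**Table 1.** Reversals with an exponential, a uniform and a Pareto line. At the lower target, $r_1(K_1)=1$. At the higher target, $r_2(K_2)=1$, and $r_1(K_2)$ can be made smaller than any number above the ratio in the last column.

| $\alpha$ | $\ell_1$ | $\ell_2$ | $r_2(K_1)$ | $G(t_2,\ell_2)/G(t_1,\ell_1)$ |
|---|---|---|---|---|
| 0.95 | 6.24 | 9.92 | 0.629 | 0.948 |
| 0.99 | 10.67 | 49.98 | 0.214 | 0.645 |
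| 0.995 | 13.45 | 99.99 | 0.134 | 0.523 |
| 0.999 | 22.99 | 500.00 | 0.046 | 0.310 |

A reversal is present already at $\alpha=0.95$. At $\alpha=0.995$, raising the profit target can make it optimal to cede over 47% of a small line that was previously not reinsured at all.

## 8. Concluding Remarks

Under the variance, independence guarantees nested quota-share treaties. Under CVaR, the marginal distributions matter as well. For a continuous line in an otherwise log-concave independent portfolio, log-concavity guarantees nestedness, and no such guarantee is possible without a nonincreasing mean excess function. With unrestricted marginals, independent lines approximately generate every path satisfying (P1)–(P3).

Three questions remain open. We have not identified the exact class of compatible distributions between the two conditions of Corollary 4.1(a). Proposition 5.1 does not cover paths that violate (P3). Proposition 4.2 does not decide whether Pareto lines with a common index can have a reversal.

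## Appendix A: Technical Lemmas

**Lemma A.1.** *Suppose $D_k\to D$ uniformly on $[0,1]^p$, $\eta^{(k)}\to\eta\in(0,\infty)^p$ and $K_k\to K$. If $r^{(k)}$ solves (2.1) with data $(D_k,\eta^{(k)},K_k)$, then every limit point of $r^{(k)}$ solves (2.1) with data $(D,\eta,K)$.*

**Proof.** Limit points are feasible. Let $y$ be any feasible point of the limiting problem. Move it along the segment towards $(0,\dots,0)$ or $(1,\dots,1)$ to a point $y^{(k)}$ with $\eta^{(k)}\cdot y^{(k)}=K_k$. All coordinates move in the same direction, so
$$\sum_i\eta_i^{(k)}|y_i^{(k)}-y_i|=|K_k-\eta^{(k)}\cdot y|\to0.$$
Now pass to the limit in $D_k(r^{(k)})\le D_k(y^{(k)})$, using the continuity of $D$. □

The next formulas are standard; see Bertsimas et al. (2004).

**Lemma A.2.** *For an integrable vector $Y$ and an integrable variable $B$, let $d(x)=\mathrm{Dev}(x\cdot Y+B)$ and $\Phi(x,q)=\mathbb E(x\cdot Y+B-q)^+$.*

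*(a) Let $q$ be an $\alpha$-quantile of $x\cdot Y+B$. If $\Phi$ is $C^2$ near $(x,q)$ and $\Phi_{qq}>0$ there, then $d$ is $C^2$ near $x$, and*
$$(1-\alpha)d_i=\Phi_i-(1-\alpha)\mathbb EY_i,\qquad (1-\alpha)d_{ij}=\Phi_{ij}-\Phi_{iq}\Phi_{jq}/\Phi_{qq}.$$

*(b) Let $Y$ be square integrable and have a joint density. Let $B$ be independent of $Y$, with a bounded density $f$ that has at most one discontinuity. Then $\Phi$ is $C^2$ for $x\ne0$. With $m[\phi]=\mathbb E[\phi\,f(q-x\cdot Y)]$,*
$$\Phi_{qq}=m[1],\qquad\Phi_{iq}=-m[Y_i],\qquad\Phi_{ij}=m[Y_iY_j].$$

**Proof.** (a) By the implicit function theorem, the equation $\Phi_q=-(1-\alpha)$ defines a $C^1$ minimizer $q(x)$ in (2.2). Differentiating the minimum gives the first formula. Differentiating again, with $\partial_jq=-\Phi_{jq}/\Phi_{qq}$, gives the second.

(b) Let $\bar F_B$ be the survival function of $B$. We have $\Phi_q=-\mathbb E\bar F_B(q-x\cdot Y)$ and $\Phi_i=\mathbb E[Y_i\bar F_B(q-x\cdot Y)]$. The function $\bar F_B$ is Lipschitz, and $q-x\cdot Y$ almost surely avoids the discontinuity of $f$. Dominated convergence gives the second derivatives and their continuity. □

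**Lemma A.3.** *(a) Independent variables with log-concave densities are, almost surely, negatively associated conditionally on their sum. In particular, the conditional covariance of any two distinct ones is nonpositive.*

*(b) A nondegenerate weak limit of distributions on $\mathbb R$ with log-concave densities has a log-concave density.*

Part (a) is Theorem 2.8 of Joag-Dev and Proschan (1983), which rests on Efron (1965). For part (b), see Dharmadhikari and Joag-Dev (1988, Chapter 2).

## Appendix B: Proofs of Lemmas 2.1, 2.2, 4.1, 4.2 and 5.1

**Proof of Lemma 2.1.** Let $Z$ have a continuous distribution with $\alpha$-quantile $q$, and let $E$ be an event of probability $1-\alpha$. The inequality $(Z-q)\mathbf 1_E\le(Z-q)^+$ shows that $\mathbb E[Z\mid E]\le\mathrm{CVaR}_\alpha(Z)$, with equality if and only if $E=\{Z>q\}$ almost surely.

Suppose $D(r+\tilde r)=D(r)+D(\tilde r)$. The tail event of $(r+\tilde r)\cdot X$ must then also be the tail event of both $r\cdot X$ and $\tilde r\cdot X$. So two half-spaces with normals $r$ and $\tilde r$ agree almost everywhere on the open box where $X$ has positive density. Their boundaries meet this box because $0<\alpha<1$. Hence $r$ and $\tilde r$ are proportional.

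Distinct feasible points of (2.1) are never proportional, which gives uniqueness. □

**Proof of Lemma 2.2.** Continuity follows from Lemma A.1. For $0<K<K_0$, the upper bounds are inactive. So $r(K)$ is a local, and hence global, minimizer of $D$ on $\{r\ge0:\eta\cdot r=K\}$. By homogeneity, $\lambda r(K)$ solves (2.1) at $\lambda K$ for $0\le\lambda\le1$. Letting $K\uparrow K_0$ gives (P2).

Now let $p=2$, with $r_2(K_0)=1$, say. For $K>K_0$, the point $(K/K_0)r(K_0)$ minimizes $D$ on the segment $\{r\ge0:\eta\cdot r=K\}$, and its second coordinate exceeds 1. By convexity, the nearest feasible point is optimal. That point is $((K-\eta_2)/\eta_1,1)$, which is nondecreasing in $K$. □

**Proof of Lemma 4.1.** Use the variables $x_i=z_ir_i$ and $s=r_3$. The objective is the convex function $\tilde D(x,s)=\mathrm{Dev}(x\cdot Y+sX_3)$, which equals $s\,d(x/s)$ for $s>0$. Its gradient at $(x^{(k)},1)$ therefore exists and has the form $(\kappa_kv,b_k)$ with $\kappa_k>0$.

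Choose loadings such that $\eta_i=z_iv_i$ for $i=1,2$ and $\kappa_k\eta_3>b_k$ for $k=1,2$. Put $K_k=v\cdot x^{(k)}+\eta_3$. Every point feasible at $K_k$ satisfies $v\cdot(x-x^{(k)})=\eta_3(1-s)$, so
$$\tilde D(x,s)-\tilde D(x^{(k)},1)\ge(\kappa_k\eta_3-b_k)(1-s)\ge0.$$
If the left side vanishes, then $s=1$ and $d$ agrees at $x$ with its tangent plane at $x^{(k)}$. Convexity and the positive definite Hessian force $x=x^{(k)}$. □

**Proof of Lemma 4.2.** Let $E$ be standard exponential and $U$ uniform on $[0,1]$, with $E,U,X_3$ independent. Put
$$d(y,\ell)=\mathrm{Dev}(yE+\ell U+X_3),\qquad \varphi(\ell,q)=\mathbb E(\ell U+X_3-q)^+.$$
For $\ell>0$, let $R=(q-X_3)/\ell$ and $\bar R=\min(1,R^+)$. Conditioning on $X_3$ gives $\varphi_q=\mathbb E\bar R-1$ and $\varphi_\ell=(1-\mathbb E\bar R^2)/2$. Since $X_3$ has no atoms, $\varphi$ is $C^2$. With $I=\mathbf 1_{\{0<R<1\}}$,
$$\varphi_{qq}=\mathbb E[I]/\ell,\qquad \varphi_{\ell q}=-\mathbb E[RI]/\ell,\qquad\varphi_{\ell\ell}=\mathbb E[R^2I]/\ell.$$
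These derivatives are bounded by $1/\ell$, so $\Phi(y,\ell,q)=\mathbb E\varphi(\ell,q-yE)$ is also $C^2$.

Let $(t,\ell)$ be either of the given pairs. Since $\mathbb P(\ell U+X_3>t+\ell)=A(t,\ell)=1-\alpha$, the point $q=t+\ell$ is an $\alpha$-quantile. At this point,
$$f:=\varphi_{qq}=\frac{\bar F(t)-\bar F(t+\ell)}{\ell}>0.$$
Lemma A.2(a) gives, at $(0,\ell)$,
$$d_y=0,\qquad(1-\alpha)d_\ell=\int_0^1\big(u-\tfrac12\big)\bar F(q-\ell u)\,du=f\,G(t,\ell)>0,$$
$$(1-\alpha)d_{yy}=f,\qquad d_{y\ell}=0,\qquad(1-\alpha)d_{\ell\ell}=f\,\mathrm{Var}(R\mid I=1)>0.$$

The Hessian is thus positive definite near $(0,\ell_k)$. The ratio $d_y/d_\ell$ vanishes at $(0,\ell_k)$, and its derivative in $y$ there is $1/G(t_k,\ell_k)$. For small $\zeta>0$, it therefore equals $\zeta$ at a point $(y_k,\ell_k)$ with
$$y_k=\zeta\,G(t_k,\ell_k)+o(\zeta)>0.$$
For small $\zeta$ we have $y_2/y_1<\rho$ and $\zeta y_1+\ell_1<\zeta y_2+\ell_2$. Apply Lemma 4.1 with $v=(\zeta,1)$ and $x^{(k)}=(y_k,\ell_k)$. □

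**Proof of Lemma 5.1.** *Choice of constants.* Choose scales $t_j>0$ such that, coordinatewise,
$$(\eta_1,\dots,\eta_n)<t_1a_1<\dots<t_Ja_J.$$
Put $R=\max_{w\in\Delta}t_Ja_J\cdot x$. Choose $\pi_0\in(0,1/2)$ with $(1-2\pi_0)^p\ge\max(\alpha,1-\alpha)$, and set $c_0=0$. For $j=1,\dots,J$ in turn, first choose $\pi_j>0$ so small that
$$\pi_j\le\pi_{j-1}/2,\qquad \pi_jt_ja_{ji}<\pi_0\eta_i/J\quad(i\le n),\qquad 2nR\,c_{j-1}\pi_j\le h/J, \tag{B.1}$$
and then choose $c_j$ so large that
$$c_j\pi_j^nt_jh>M+h+R\sum_{l<j}c_l. \tag{B.2}$$

*The first $n$ lines.* Put $v_i=\eta_i-\pi_0^{-1}\sum_{j=1}^J\pi_jt_ja_{ji}$, which lies in $(0,\eta_i)$ by (B.1). Let $Y_1,\dots,Y_n$ be independent, where $Y_i$ equals $t_ja_{ji}$ with probability $\pi_j$ for $1\le j\le J$, equals $v_i$ with probability $\pi_0$, and is zero otherwise. Then $\mathbb EY_i=\pi_0\eta_i$ and $\mathbb P(Y_i\ne0)\le2\pi_0$. Set $Z_i=Y_i$ for $i\le n$, and define
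$$Q=\sum_{l=1}^JQ_l,\qquad Q_l(w)=c_l\,\mathbb E(x\cdot Y-t_lb_ls)^+.$$

*Properties (b) and (c).* We use three bounds on $\Delta$.

- We always have $Q_l\le c_lR$.
- Where $g_l\le0$, the positive part in $Q_l$ vanishes unless $Y_i>t_la_{li}$ for some $i$. This event has probability at most $2n\pi_{l+1}$ if $l<J$, and probability zero if $l=J$. By (B.1), $Q_l\le h/J$ there.
- Where $g_j\ge h$, the event $\{Y=t_ja_j\}$ alone gives $Q_j\ge c_j\pi_j^nt_jh$.

The second bound proves (b). Under the hypothesis of (c), the first two bounds give $Q(y)\le h+R\sum_{l<j}c_l$. The third bound and (B.2) then prove (c).

*The last line and property (a).* Put $C=\sum_jc_j$ and $C'=\sum_jc_jt_jb_j$, and let $0<\delta\le\pi_0/C$. Independently of $Y$, let $Z_p$ equal $-t_jb_j$ with probability $\delta c_j$ for $1\le j\le J$, equal a number $z>0$ with probability $\pi_0$, and be zero otherwise. Probabilities of coinciding values are added.

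Since $\mathbb P(Z=0)\ge(1-2\pi_0)^p\ge\max(\alpha,1-\alpha)$, zero is an $\alpha$-quantile of every $w\cdot Z$. On $\Delta$ we have $\mathbb E[x\cdot Y]=\pi_0(1-\eta_ps)$, so
$$\mathbb E(w\cdot Z)^+=(1-\delta C)\pi_0(1-\eta_ps)+\pi_0zs+\delta Q(w),$$
$$\mathbb E[w\cdot Z]=\pi_0(1-\eta_ps)+\pi_0zs-\delta C's.$$
It follows from (2.2) that
$$(1-\alpha)\mathrm{Dev}(w\cdot Z)=(\alpha-\delta C)\pi_0(1-\eta_ps)+\big(\alpha\pi_0z+(1-\alpha)\delta C'\big)s+\delta Q(w).$$
Choose $z$ to make the total coefficient of $s$ in the first two terms equal to $\delta$. This value of $z$ tends to $\eta_p$ as $\delta\to0$, so it is positive for small $\delta$. Property (a) then holds with $C_1=\delta/(1-\alpha)$. □
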